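# Divergence of off-policy TD(0) under switching between reversible Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Overmars, Goseling and Boucherie proved that off-policy TD(0) with linear function approximation converges on a reversible Markov chain if the sampling chain is reversible, the transition ratios of the two chains agree up to a factor $c$, and $\gamma<2/(c+1)$. This condition does not involve the number of states $n$. We determine how much of it survives when an external environment switches between lazy sampling chains that all satisfy their hypotheses.

For every $c>1$ and every $\gamma\in(0,1)$, switching between two such chains can make TD(0) diverge with probability one. For fixed $\gamma$, the largest safe value of $\log c$ is of order $2^{-n}$, and our upper and lower bounds on it differ by a factor of at most two. For one-dimensional random walks the order is $n^{-2}$. For symmetric chains, and for bounded perturbations of the weights of a graph, we find the exact threshold. The analysis rests on a sharp, doubly exponential bound on how far switching can move a chain from equilibrium.

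## 1 Introduction

Temporal-difference (TD) learning [1] estimates the discounted reward of a Markov chain from sampled transitions. With linear function approximation it converges when the states are sampled from the chain under evaluation [2], and it can diverge when they are not [3]. Overmars et al. [4] found a structural condition that excludes divergence. If the original chain and the sampling chain are reversible, and their transition ratios $p_{ij}/p_{ji}$ agree up to a factor $c$, then unmodified TD(0) converges for all features whenever
$$\gamma<\frac{2}{c+1}.\tag{1}$$
The condition is checked edge by edge and does not deteriorate as the state space grows.

We ask how far this guarantee extends when the sampling chain changes over time, as it does under an exploration schedule or in a queue with changing traffic. There is a natural reason to expect no loss. Under (1), the mean update matrix of every permitted sampling chain is negative definite, and so is every average of these matrices. However, the states along a switched trajectory need not follow a mixture of the individual stationary distributions. Switching can pump probability from one state to another.

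Our main contribution is to measure the strength of this effect. Put
$$\Gamma(R)=\frac{2\sqrt R}{1+R},$$
which decreases from $1$ to $0$ on $[1,\infty)$. We show that TD(0) converges if $\gamma<\Gamma(c^m)$, and that it can diverge if $\gamma>\Gamma(c^\ell)$, with the following exponents for $n\ge3$ states.

| Original chain | Convergence exponent $m$ | Divergence exponent $\ell$ |
|---|---|---|
| reversible | $2^n-2$ | $5\cdot2^{n-3}-2$ |
| one-dimensional random walk | $n(n-1)$ | $(n-1)(n-2)/2$ |
| symmetric | $n-1$ | $n-1$ |

For instance, at $c=1+10^{-6}$ condition (1) allows $\gamma=0.999999$. With switching, 23 states suffice for divergence at $\gamma=1/2$. The examples use a state of small probability as a bucket that carries mass between other states, and each additional state doubles the exponent.

That alternating between dynamics can reverse their common behaviour is familiar from Parrondo's paradox [5]. Lee and Lim [6] study instability caused by switching between update matrices in Q-learning. Here the individual mean matrices share a quadratic Lyapunov function, and the instability comes from the sampling.

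The closest work on the sampling process is by Saloff-Coste and Zúñiga [7]. They ask when a time-inhomogeneous chain stays within a bounded factor of a reference distribution, and give examples of instability. We adapt two of these in Remark 1 and Proposition 1. Wojewódka-Ściążko et al. [8] study the distributions reachable by alternating between two equilibria without laziness.

For a uniform reference distribution $q$, our invariant set is essentially a dual form of the weighted sums of Hendrickx and Tsitsiklis [9]; see also Touri and Nedić [10]. For general $q$, the balance constant in those works involves $\max_iq_i/\min_iq_i$. Our proof uses the level-set technique of Lovász and Simonovits [11] and Morris and Peres [12]. To our knowledge, the bound that is uniform in $q$, the doubling construction that attains it, and the resulting thresholds for TD(0) under switching are new.

Section 2 sets up the model and Section 3 states the main results. Section 4 treats weighted graphs and one-dimensional random walks, and Section 5 discusses what remains open. The proofs are in the appendices.

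## 2 Model formulation

The original chain has an irreducible, aperiodic transition matrix $P$ on $\mathcal S=\{1,\dots,n\}$ that is reversible with respect to $q$. Let $G$ be the graph whose edges are the pairs $i\ne j$ with $p_{ij}>0$. Distributions are row vectors, and $q(U)=\sum_{i\in U}q_i$.

A *sampler* consists of a finite, irreducible, aperiodic Markov chain $Z_t$, called the environment, and a transition matrix $\hat P_z$ on $\mathcal S$ for each of its states $z$. Each $\hat P_z$ has the zero pattern of $P$, except that additional self-loops are allowed. Given $(Z_t,\hat S_t)=(z,i)$, three independent draws are made:

- $Z_{t+1}$ from the environment;
- $\hat S_{t+1}$ from row $i$ of $\hat P_z$;
- $S_t'$ from row $i$ of $P$.

The environment therefore reacts neither to the sampled states nor to the learner. The model of [4] is the case of a one-state environment.

We call a matrix $\hat P$ with the above zero pattern *admissible* if it is reversible, lazy (that is, $\hat p_{ii}\ge1/2$), and
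$$q_j\hat p_{ji}\le c\,q_i\hat p_{ij}\qquad\text{for all }i,j.\tag{2}$$
Since $p_{ij}/p_{ji}=q_j/q_i$, this is exactly the bound on transition ratios in [4]. A sampler is admissible if all its matrices are. Admissibility depends on $P$ only through $q$ and $G$. Remark 1 explains why we require laziness.

Let $r$ be the reward vector and $\gamma\in(0,1)$ the discount factor. Let $\Phi$ be a feature matrix of full column rank, with rows $\phi(i)^T$. TD(0) performs the update
$$w_{t+1}=w_t+\alpha_t\big(r(\hat S_t)+\gamma\phi(S_t')^Tw_t-\phi(\hat S_t)^Tw_t\big)\phi(\hat S_t).$$
The step sizes are positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. We use the finite-state case of a standard result.

**Theorem 1** ([13]; see [2, Theorem 2]). *Let $X_t$ be a finite, irreducible, aperiodic Markov chain, and let $w_{t+1}=w_t+\alpha_t(A(X_t)w_t+d(X_t))$. Write $A$ and $d$ for the stationary means. If $y^TAy<0$ for all $y\ne0$, then $w_t$ converges with probability one to the solution of $Aw+d=0$.*

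In our model $X_t=(Z_t,\hat S_t,S_t')$ is such a chain. Let $\hat q$ be the stationary marginal distribution of $\hat S_t$, and put $\hat Q=\operatorname{diag}(\hat q)$. Then
$$A=\Phi^TB\Phi,\qquad B=\hat Q(\gamma P-I),\qquad d=\Phi^T\hat Qr.$$
The equation $Aw+d=0$ says that the projected Bellman error with weights $\hat q$ is zero.

We say that TD(0) *converges* if $w_t$ tends to this solution with probability one for all $\Phi$, $r$ and $w_0$. We say that it *diverges* if, for each step-size sequence, there is a single feature such that $|w_t|\to\infty$ with probability one when $r=0$ and $w_0\ne0$. In that case the true value function is zero, so it is represented exactly.

## 3 Main results

**Theorem 2.** *Let $n\ge3$, $c>1$ and*
$$\gamma>\Gamma\big(c^{\,5\cdot2^{n-3}-2}\big).$$
*Then there are a reversible chain on $n$ states and an admissible sampler for which TD(0) diverges.*

In the construction $P$ has a positive diagonal, so each sampling chain has exactly the zero pattern of $P$. If (1) also holds, then each of these chains gives convergence on its own by [4].

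For the converse, let $\mathcal F$ be the family of all subsets of $\mathcal S$. If $G$ is the path $1,2,\dots,n$, let $\mathcal F$ instead consist of the intervals and their complements. Define
$$m=\#\big\{q(U):U\in\mathcal F,\ U\ne\emptyset,\mathcal S\big\}.$$
Thus $m\le2^n-2$ in general, $m\le n(n-1)$ on the path, and $m=n-1$ if $q$ is uniform.

**Theorem 3.** *If $\gamma<\Gamma(c^m)$, then TD(0) converges under every admissible sampler.*

Let $c^*(n,\gamma)$ be the supremum of the factors $c$ that guarantee convergence for all reversible chains on $n$ states and all admissible samplers. Since $1/\Gamma(R)=\cosh(\tfrac12\log R)$, the two theorems give
$$\frac{2\operatorname{arcosh}(1/\gamma)}{2^n-2}\ \le\ \log c^*(n,\gamma)\ \le\ \frac{2\operatorname{arcosh}(1/\gamma)}{5\cdot2^{n-3}-2}.\tag{3}$$
The ratio of the two bounds is at most $2$ and tends to $8/5$.

An exponential loss already occurs with two sampling chains, both almost on-policy in their stationary distributions.

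**Theorem 4.** *Let $n=3k-2$ with $k\ge2$, let $c>1$, and let $\gamma>\Gamma(c^{\,2^{k-1}-1})$. Then the conclusion of Theorem 2 holds for a sampler that uses only two distinct matrices. One has stationary distribution $q$. The stationary distribution of the other is within a factor $c$ of $q$ at every state.*

Theorem 3 follows from the next lemma, which concerns the sampler alone.

**Lemma 1.** *Let $\mu=q\hat P_1\cdots\hat P_t$ for any admissible matrices, or let $\mu=\hat q$ for an admissible sampler. Then for all states $i,j$,*
$$\frac{\mu_i}{q_i}\le c^{m}\,\frac{\mu_j}{q_j}\qquad\text{and}\qquad\frac{\mu_i}{q_i}\le c^{m/2}.$$

The construction behind Theorem 2 attains the second bound in the limit.

**Corollary 1.** *The supremum of $\max_i\hat q_i/q_i$ over reversible chains on $n$ states and admissible samplers is exactly $c^{\,2^{n-1}-1}$.*

**Remark 1.** Without laziness no discount factor is safe for any $c>1$, even on two states. Take $q$ uniform and the following pair, of a type considered in [7, Example 2.6]:
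$$K_1=\begin{pmatrix}0&1\\c^{-1}&1-c^{-1}\end{pmatrix},\qquad K_2=\begin{pmatrix}1-c^{-1}&c^{-1}\\1&0\end{pmatrix}.$$
Both satisfy (2). The rows of $K_1K_2$ are $(1,0)$ and $(1-c^{-2},c^{-2})$, so its powers send all mass to state 1. Mix each matrix with a small multiple of $I$ and use the schedule of Lemma 4, which does not need laziness. This makes $\hat q_1/\hat q_2$ arbitrarily large, and Lemma 2(d) gives divergence.

**Remark 2.** Overmars et al. ask what happens for a fixed sampling chain that is not reversible. If $P$ is reversible and only (2) is assumed, the exact worst-case exponent is $n-1$.

To see this, put $h_i=\hat q_i/q_i$ and let $U$ consist of the $k$ states with the largest $h_i$, where $1\le k<n$. Stationarity gives
$$\sum_{i\in U,\,j\notin U}\big(h_iq_i\hat p_{ij}-h_jq_j\hat p_{ji}\big)=0.$$
By (2) and irreducibility, $\min_Uh\le c\max_{U^c}h$. Hence $\max h\le c^{n-1}\min h$, and Lemma 2(a) applies.

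Conversely, take $q$ uniform and a lazy walk on the path with $\hat p_{i,i+1}=c\,\hat p_{i+1,i}$. Add the edge $\{1,n\}$ with the same vanishing probability in both directions. Then $h_n/h_1\to c^{n-1}$, and Lemma 2(d) applies. Switching between reversible chains is thus exponentially more costly than using one non-reversible chain.

## 4 Applications

We now return to the two classes of examples in [4].

### 4.1 Random walk on a weighted graph

Let $p_{ij}=u_{ij}/\sum_ku_{ik}$ for symmetric weights $u_{ij}\ge0$. Suppose that each $\hat P_z$ is the random walk with symmetric weights $\hat u^z_{ij}$, where
$$\delta^{-1}u_{ij}\le\hat u^z_{ij}\le\delta u_{ij}.\tag{4}$$
Laziness is not required here. For one sampling chain, [4] obtains convergence if $\gamma<2/(1+\delta^2)$. Unlike (2), condition (4) prevents the sampler from nearly closing an edge, and this removes the dependence on $n$.

**Proposition 1.** *If $\gamma<2\delta/(1+\delta^2)$, then TD(0) converges under every sampler satisfying (4). If $\gamma>2\delta/(1+\delta^2)$, then it diverges for some weighted graph and some such sampler with a two-state environment.*

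### 4.2 One-dimensional random walk

Let $G$ be the path $1,\dots,n$, with self-loops allowed in $P$.

**Proposition 2.** *Let $n\ge3$. For one-dimensional random walks and admissible samplers, TD(0) converges if $\gamma<\Gamma(c^{n(n-1)})$, and it can diverge if $\gamma>\Gamma(c^{(n-1)(n-2)/2})$. The supremum of $\max_i\hat q_i/q_i$ over this class is exactly $c^{n(n-1)/2}$.*

For symmetric walks the divergent sampler is simple, and the original chain can be prescribed.

**Proposition 3.** *Let $P$ be a symmetric one-dimensional random walk, and suppose that $\gamma p_{a,a+1}>\Gamma(c^{n-1})$ for some $a$. Then TD(0) diverges under an admissible sampler with a two-state environment.*

As $p_{a,a+1}$ can be arbitrarily close to 1, Theorem 3 shows that $\Gamma(c^{n-1})$ is the exact threshold for symmetric chains.

For a concrete case, take $n=50$, $p_{i,i+1}=p_{i+1,i}=1/3$ and $c=1.1$. By (1), every fixed admissible sampling chain gives convergence for $\gamma\le0.95$. Switching between two of them gives divergence for $\gamma\ge0.58$.

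## 5 Conclusion and discussion

A bound on transition ratios gives a guarantee independent of $n$ for one reversible sampling chain. Under switching, the tolerated value of $\log c$ shrinks like $1/n$ for symmetric chains, like $1/n^2$ for one-dimensional walks, and like $2^{-n}$ in general.

The exponential examples use very unequal stationary probabilities and widely separated time scales. Some irregularity of each kind is necessary. Theorem 3 requires exponentially many distinct values of $q(U)$, and Proposition 1 excludes any loss with $n$ when the edge weights change by a bounded factor.

We have not determined the constant in (3) or its analogue for one-dimensional walks. We also do not treat discount factors exactly at a threshold.

## Appendix A. Criteria for convergence and divergence

**Lemma 2.** *Consider any sampler, and put $h_i=\hat q_i/q_i$.*

*(a) If $\max h\le R\min h$ and $\gamma<\Gamma(R)$, then TD(0) converges.*

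*(b) If $x^TBx>0$ for some $x$, then TD(0) diverges.*

*(c) If $\{a,b\}$ is an edge with $q_a=q_b$ and $\gamma p_{ab}>\Gamma(h_b/h_a)$, then TD(0) diverges.*

*(d) Suppose that the sampling matrices have positive diagonals. If $\{a,b\}$ is an edge with $q_a=q_b$ and $\gamma>\Gamma(h_b/h_a)$, then TD(0) diverges for some original chain with positive diagonal and the same $q$ and $G$.*

*Proof.* (a) We have $(h_i+h_j)/2\le\sqrt{h_ih_j}/\Gamma(R)$. By detailed balance,
$$x^T\hat QPx=\sum_{i,j}q_ip_{ij}\frac{h_i+h_j}2x_ix_j\le\frac1{\Gamma(R)}\sum_{i,j}q_ip_{ij}\frac{h_ix_i^2+h_jx_j^2}2=\frac{x^T\hat Qx}{\Gamma(R)}.$$
Hence $B$ and $A$ are negative definite, and Theorem 1 applies.

(b) Use as the feature a nonzero multiple of $x$, small enough that $\alpha_0|A(X_t)|\le1/2$ always. Then $A>0$, and $r=0$ gives $w_{t+1}=(1+\alpha_tA(X_t))w_t$.

By the ergodic theorem, the partial sums of $A(X_t)-A/2$ are bounded below by some random $-C\le0$ that is almost surely finite. The step sizes are nonincreasing, so summation by parts gives
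$$\sum_{s\le t}\alpha_sA(X_s)\ge\frac A2\sum_{s\le t}\alpha_s-\alpha_0C\longrightarrow\infty.$$
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ and $\sum\alpha_t^2<\infty$, we obtain $\log|w_t|\to\infty$.

(c) Let $x_i=\hat q_i^{-1/2}$ for $i\in\{a,b\}$, and $x_i=0$ otherwise. As $p_{ab}=p_{ba}$,
$$x^TBx\ge\gamma p_{ab}\big(\sqrt{h_a/h_b}+\sqrt{h_b/h_a}\big)-2>0.$$

(d) Let $\Sigma$ be the permutation matrix that exchanges $a$ and $b$. The chain $(1-\varepsilon)\Sigma+\varepsilon(I+P)/2$ is reversible with respect to $q$ and has graph $G$. The sampler is unchanged, and (c) applies for small $\varepsilon$. ∎

## Appendix B. Proof of Lemma 1 and Theorem 3

We construct a convex set of distributions that no admissible matrix can leave.

Let $v_1<\dots<v_m$ be the values counted by $m$, and let $N(x)=\#\{l:v_l<x\}$. Define
$$f(x)=\sigma\int_0^xc^{-N(y)}\,dy,$$
with $\sigma$ chosen so that $f(1)=1$. The function $f$ is concave, and its slope falls by a factor $c$ at each $v_l$. Let $\mathcal K$ be the set of distributions $\mu$ with
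$$\mu(U)\le f(q(U))\qquad\text{for all }U\in\mathcal F.$$
This set is closed and convex. It contains $q$, because $f(x)\ge x$.

**Invariance.** Let $\mu\in\mathcal K$, let $\hat P$ be admissible, and let $U\in\mathcal F$ be nonempty and proper. For $0<s\le1$ put
$$U_s=\Big\{i:\sum_{j\in U}\hat p_{ij}\ge s\Big\}.$$
By laziness, $U_s\supseteq U$ for $s\le1/2$ and $U_s\subseteq U$ for $s>1/2$.

Also $U_s\in\mathcal F$, which needs checking only on the path. If $U$ is an interval, then $U_s$ arises either by adding neighbours of $U$ or by removing endpoints of $U$. If $U^c$ is an interval, the same holds for the complements.

Let $\theta$ be the right slope of $f$ at $q(U)$, so that the left slope is $c\theta$. By concavity,
$$\begin{aligned}
(\mu\hat P)(U)&=\int_0^1\mu(U_s)\,ds\le\int_0^1f(q(U_s))\,ds\\
&\le f(q(U))+\theta\int_0^{1/2}q(U_s\setminus U)\,ds-c\theta\int_{1/2}^1q(U\setminus U_s)\,ds\\
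&=f(q(U))+\theta\sum_{i\in U,\,j\notin U}\big(q_j\hat p_{ji}-c\,q_i\hat p_{ij}\big).
\end{aligned}$$
The last sum is nonpositive by (2). Hence $\mu\hat P\in\mathcal K$, and every product $q\hat P_1\cdots\hat P_t$ lies in $\mathcal K$.

For a sampler, draw $\hat S_0$ from $q$, independently of the environment. Given the path of the environment, the distribution of $\hat S_t$ is such a product. Averaging over the environment and letting $t\to\infty$ shows that $\hat q\in\mathcal K$.

**The bounds.** Singletons and their complements belong to $\mathcal F$. So every $\mu\in\mathcal K$ satisfies
$$\mu_i\le f(q_i)\le\sigma q_i,\qquad\mu_j\ge1-f(1-q_j)\ge\sigma c^{-m}q_j.$$
This proves the first bound.

Since $\mathcal F$ is closed under complements, $N(x)+N(1-x)=m$ for almost every $x$. Thus $\int_0^1N=m/2$, and Jensen's inequality gives $1=f(1)\ge\sigma c^{-m/2}$. This proves the second bound.

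Theorem 3 now follows from Lemma 2(a) with $R=c^m$. ∎

## Appendix C. Proof of Theorem 2 and Corollary 1

We first show that admissible samplers can carry out certain idealised moves, and then combine these moves recursively.

Describe a distribution $\mu$ by its density $h_i=\mu_i/q_i$. For distinct states $x_0,\dots,x_k$ and $\lambda>0$, the *move* $M_\lambda(x_0,\dots,x_k)$ is the stochastic matrix that redistributes the mass on these states in proportion to $q_{x_l}\lambda^l$ and fixes all other states. On densities it acts by
$$h_{x_l}\ \leftarrow\ \lambda^l\,\frac{\sum_sq_{x_s}h_{x_s}}{\sum_sq_{x_s}\lambda^s}.\tag{5}$$
This formula is unchanged when $q$ is rescaled, so we specify $q$ by unnormalised weights.

Let $\mathcal C$ be the closure of the set of finite products of admissible matrices. It is closed under multiplication.

For a positive vector $g$, let $R^g$ be the chain with transition probabilities $\tau/(q_ig_i)$ along the edges of $G$ and the remaining mass on the diagonal. Here $\tau>0$ is small enough to make $R^g$ lazy. This chain is reversible with respect to $(q_ig_i)$. Any lazy chain with graph $G$ that is reversible with respect to $(q_ig_i)$ is admissible if $\max g\le c\min g$.

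**Lemma 3.** *The move $M_\lambda(x_0,\dots,x_k)$ is a limit of products of the moves $M_\lambda(x_{l-1},x_l)$. If $x_0,\dots,x_k$ is a path in $G$ and $c^{-1}\le\lambda\le c$, then it belongs to $\mathcal C$.*

*Proof.* Restricted to $\{x_0,\dots,x_k\}$, the product of the $k$ two-state moves is irreducible and has a positive diagonal. Each factor preserves the vector $(q_{x_l}\lambda^l)$. The powers of the product therefore converge to $M_\lambda(x_0,\dots,x_k)$.

It remains to treat a single edge. Let $E=M_\lambda(x_0,x_1)$, and let $g$ equal $\lambda$ at $x_1$ and $1$ elsewhere. For $0<\varepsilon<1$ the matrix $\frac12\big(I+(1-\varepsilon)E+\varepsilon R^g\big)$ is admissible, so $\frac12(I+E)\in\mathcal C$. Since $E^2=E$, its powers converge to $E$. ∎

**Lemma 4.** *Given sampling matrices $\hat P_0,\dots,\hat P_L$ and $\beta\in(0,1)$, there are a sampler using only these matrices and a distribution $\mu$ such that*
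$$\big\|\hat q-\mu\hat P_1\cdots\hat P_LH_\beta\big\|_1\le2L\beta,\qquad H_\beta=\beta\sum_{t\ge0}(1-\beta)^t\hat P_0^{\,t}.$$
*Consequently, for every $T\in\mathcal C$, the distribution $qT$ is a limit of distributions $\hat q$ of admissible samplers.*

*Proof.* Let the environment run through $1,2,\dots,L,0$ deterministically. From $0$ it moves to $1$ with probability $\beta$ and otherwise stays. State $0$ has stationary probability $1/(1+L\beta)$.

Let $\pi_z$ be the stationary conditional distribution of $\hat S_t$ given $Z_t=z$. The balance equations give
$$\pi_0=(1-\beta)\pi_0\hat P_0+\beta\,\pi_1\hat P_1\cdots\hat P_L.$$
Hence $\pi_0=\pi_1\hat P_1\cdots\hat P_LH_\beta$, and the first claim holds with $\mu=\pi_1$.

The powers of $R^{\mathbf 1}$ converge to the matrix $\mathbf 1q$, so $\mathbf 1qT\in\mathcal C$. We can therefore fix an admissible product $\hat P_1\cdots\hat P_L$ with all rows as close to $qT$ as we wish. Take $\hat P_0=(1-\beta^2)I+\beta^2R^{\mathbf 1}$. Each row of $H_\beta-I$ then has $\ell^1$ norm at most $2\beta$. Letting $\beta\to0$ proves the second claim. ∎

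The next lemma is the doubling construction.

**Lemma 5.** *Let $k\ge1$, let $\Lambda\subset(0,\infty)$ be finite, and let $\varepsilon>0$. There are positive weights $q_1,\dots,q_k$ with the following property. For each $\lambda\in\Lambda$, some finite sequence of moves $M_\lambda(i,j)$ takes the density $\mathbf 1$ to a density $h$ with*
$$|h_1-1|<\varepsilon,\qquad\big|h_k-\lambda^{2^{k-1}-1}\big|<\varepsilon.$$
*Every move in the sequence involves state $k$.*

*Proof.* For $k=1$ use the empty sequence. For $k\ge2$, apply the induction hypothesis to $\{\lambda^2:\lambda\in\Lambda\}$ with tolerance $\varepsilon/(1+\max\Lambda)$. Add a state $k$ of weight $\eta$. In the sequence for $\lambda^2$, replace each $M_{\lambda^2}(i,j)$ by $M_\lambda(i,k,j)$, and append $M_\lambda(k-1,k)$.

Let $\eta\to0$. The finitely many linear maps (5) converge. In the limit, $M_\lambda(i,k,j)$ acts on $h_1,\dots,h_{k-1}$ exactly as $M_{\lambda^2}(i,j)$ does, whatever the value of $h_k$. The appended move sets $h_k=\lambda h_{k-1}$ and changes nothing else. Since
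$$1+2(2^{k-2}-1)=2^{k-1}-1,$$
both strict inequalities hold in the limit. They therefore hold for one fixed small $\eta$ and all $\lambda\in\Lambda$.

Finally, use Lemma 3 to replace each $M_\lambda(i,k,j)$ by a product of the moves $M_\lambda(i,k)$ and $M_\lambda(k,j)$, long enough to preserve the inequalities. ∎

*Proof of Corollary 1.* Lemma 1 gives the upper bound. For the lower bound, take $G$ complete, apply Lemma 5 with $k=n$ and $\Lambda=\{c\}$, and then use Lemmas 3 and 4. ∎

*Proof of Theorem 2.* To use Lemma 2(d), we need a large density ratio between two states of equal weight. Take $G$ complete, and put $k=n-2$ and $D=2^{n-3}-1$. Apply Lemma 5 with $\Lambda=\{c^3,c^{-2}\}$, and add two states $a,b$ of weight $\eta$. Starting from the density $\mathbf 1$, perform three stages. We describe their effect in the limit $\eta\to0$.

1. Run the sequence for $c^3$, replacing each $M_{c^3}(i,j)$ by $M_c(i,a,b,j)$. Then apply $M_c(k,a,b)$. This leaves $h_b$ within $c^2\varepsilon$ of $c^{3D+2}$.
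2. Apply $M_1(1,\dots,k)$. The limiting moves preserve $\sum_{i\le k}q_ih_i$, so this restores $h_1=\dots=h_k=1$.
3. Run the sequence for $c^{-2}$, replacing each $M_{c^{-2}}(i,j)$ by $M_{1/c}(i,a,j)$. Then apply $M_{1/c}(k,a)$. This leaves $h_a$ within $\varepsilon$ of $c^{-2D-1}$.

The last two stages do not involve $b$. By choosing $\varepsilon$ and then $\eta$ small, we can make $h_b/h_a$ arbitrarily close to
$$c^{5D+3}=c^{\,5\cdot2^{n-3}-2}.$$
All the moves lie in $\mathcal C$ by Lemma 3. Lemma 4 therefore gives an admissible sampler with $\Gamma(\hat q_b/\hat q_a)<\gamma$, and Lemma 2(d) completes the proof. ∎

## Appendix D. Proof of Theorem 4

With only two matrices available, we select a move by the length of time for which each matrix is run.

**Separation of time scales.** Consider a lazy chain with off-diagonal entries $u_{xy}/\pi_x$, where $\pi$ is a fixed positive vector. The symmetric conductances $u_{xy}$ and an integer $t$ depend on a parameter $\zeta\to0$. Suppose that each edge is either fast ($tu_{xy}\to\infty$) or slow ($tu_{xy}\to0$). Then the $t$-th power of the chain converges to the matrix that redistributes mass in proportion to $\pi$ within each component of the fast edges.

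Indeed, deleting the slow edges changes this power by $O(t\sum_{\rm slow}u_{xy})$. The remaining chain is lazy. By the variational formula, its spectral gap on each nontrivial component is at least a constant times the smallest fast conductance.

**The two matrices.** Apply Lemma 5 with $\Lambda=\{c\}$, and call $1,\dots,k$ the core states. List the $J=2k-2$ ordered pairs of distinct core states that involve $k$ as $(i_l,j_l)$, $1\le l\le J$. For each pair add a state $b_l$ of weight $\eta$, which gives $3k-2$ states. Take $G$ complete, and let $g$ equal $1$ on the core and $1/c$ on the added states.

- The matrix $\hat P^{\rm on}$ has $\pi=q$. Its conductance is $\zeta^{2l}$ on $\{i_l,b_l\}$ and $\zeta^{2J+2}$ on all other edges.
- The matrix $\hat P^{\rm off}$ has $\pi_x=q_xg_x$. Its conductance is $\zeta^{2(J+1-l)}$ on $\{b_l,j_l\}$ and $\zeta^{2J+5}$ on all other edges.

For small $\zeta$ both matrices are admissible, and their stationary distributions are as claimed. Taking $1/\zeta$ to be an integer, we obtain the following limits.

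| Matrix | Number of steps | Fast edges | Limit |
|---|---|---|---|
| $\hat P^{\rm on}$ | $\zeta^{-2J-3}$ | all | $\mathbf 1q$ |
| $\hat P^{\rm on}$ | $\zeta^{-2l-1}$ | $\{i_s,b_s\}$ for $s\le l$ | $E_l$ |
| $\hat P^{\rm off}$ | $\zeta^{-2(J+1-l)-1}$ | $\{b_s,j_s\}$ for $s\ge l$ | $F_l$ |

**Selecting a move.** Together, the fast edges of $E_l$ and $F_l$ form a forest. In it, $b_l$ joins $i_l$ to $j_l$, and every other $b_s$ is a leaf attached to one core state. On each tree there is a positive density, unique up to scale, with
$$h_{b_s}=h_{i_s}\quad(s\le l),\qquad h_{j_s}=c\,h_{b_s}\quad(s\ge l).$$
Both $E_l$ and $F_l$ preserve this density. Their product is irreducible on each tree and has a positive diagonal. Hence $(E_lF_l)^N$ converges, as $N\to\infty$, to the matrix that redistributes the mass of each tree according to this density.

As $\eta\to0$, the action of that matrix on densities converges. On the core the limit is $M_c(i_l,j_l)$, whatever the densities of the added states. In the same limit, $F_1$ fixes the core densities and sets $h_{b_s}=h_{j_s}/c$ for all $s$.

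**The schedule.** First run $\hat P^{\rm on}$ for $\zeta^{-2J-3}$ steps. Then follow the sequence of Lemma 5, replacing each $M_c(i_l,j_l)$ by $N$ repetitions of the runs that approximate $E_l$ and $F_l$. For fixed $N$ this takes $L=O(\zeta^{-2J-3})$ steps in total.

Apply Lemma 4 with $\hat P_0=\hat P^{\rm off}$ and $\beta=\zeta^{2J+4}$, so that $L\beta\to0$. With probability tending to one, the geometric time in $H_\beta$ lies between $\zeta^{-2J-1}$ and $\zeta^{-2J-9/2}$. Throughout this range the fast edges are those of $F_1$, so $H_\beta\to F_1$.

Let $b$ and $a$ be the added states for the pairs $(1,k)$ and $(k,1)$, respectively. They have equal weights. Choose $\varepsilon$ small, then $\eta$ small, then $N$ large, and finally $\zeta$ small. This makes $\hat q_b/\hat q_a$ arbitrarily close to $c^{\,2^{k-1}-1}$, and Lemma 2(d) applies. ∎

## Appendix E. Proofs of Propositions 1–3

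*Proof of Proposition 1.* Put $\kappa=(\delta+\delta^{-1})/2$. Fix $z$, and let $\xi_{ij}=\hat u^z_{ij}/u_{ij}$ where $u_{ij}>0$. Since $\xi_{ij}+\xi_{ij}^{-1}\le2\kappa$, we have the Kantorovich bound
$$\sum_j\frac{p_{ij}^2}{\hat p^z_{ij}}=\Big(\sum_jp_{ij}\xi_{ij}\Big)\Big(\sum_jp_{ij}\xi_{ij}^{-1}\Big)\le\kappa^2,$$
where the sums run over $j$ with $p_{ij}>0$. By Cauchy–Schwarz, $(Px)_i^2\le\kappa^2\sum_j\hat p^z_{ij}x_j^2$. Averaging over the stationary distribution of $(z,i)$ gives
$$(Px)^T\hat Q(Px)\le\kappa^2x^T\hat Qx.$$
Hence $x^TBx\le(\gamma\kappa-1)x^T\hat Qx$, and Theorem 1 gives convergence if $\gamma\kappa<1$.

Now suppose that $\gamma\kappa>1$. We use a version of the alternating walk of [7, Section 4.2]. Take a loop $e_0$ at state 1 and the edges $e_i=\{i,i+1\}$ for $1\le i<n$, all of weight 1. In environment $z\in\{0,1\}$, give $e_i$ weight $\delta$ if $i+z$ is even and weight $\delta^{-1}$ otherwise.

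First let the environment alternate deterministically. Encode $(z,i)$ as $y=i$ if $i+z$ is even and as $y=1-i$ otherwise. Then $y$ performs a walk on $\{1-n,\dots,n\}$ that reflects at the ends and elsewhere steps right with probability $\delta^2/(1+\delta^2)$. Therefore, for some $C>0$,
$$\hat q_i=C(\delta^{2i}+\delta^{2-2i})\qquad(1\le i<n).$$
Let $x_i=\delta^{-i}$ for $i<n$ and $x_n=0$. Then $C\le\hat q_ix_i^2\le2C$ for $i<n$, and $(Px)_i=\kappa x_i$ for $2\le i\le n-2$. It follows that
$$x^TBx\ge C\big((n-3)(\gamma\kappa-1)-4\big),$$
which is positive for large $n$.

The joint chain is irreducible, so its stationary distribution is continuous in its transition probabilities. The inequality $x^TBx>0$ thus persists when the environment is made aperiodic by a small holding probability. It also persists when all missing edges receive a small weight, so the graph may be taken complete as in [4]. Lemma 2(b) applies. ∎

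*Proof of Proposition 2.* Convergence and the upper bound on $\hat q_i/q_i$ follow from Theorem 3 and Lemma 1.

List the states as $x_1,x_2,x_3,x_4,\ldots=1,n,2,n-1,\ldots$, so that $|x_{l+1}-x_l|=n-l$. Give $x_l$ weight $\eta^l$. Starting from the density $\mathbf 1$, apply $M_c$ along the path from $x_l$ to $x_{l+1}$, for $l=1,\dots,n-1$ in turn.

The $l$-th path consists of the states $x_l,\dots,x_n$. As $\eta\to0$, formula (5) shows that the $l$-th move fixes $h_{x_l}$ and sets $h_{x_{l+1}}=c^{n-l}h_{x_l}$. Thus $h_{x_n}\to c^{n(n-1)/2}$, and Lemmas 3 and 4 give the stated supremum.

For divergence, give the adjacent states $b=x_{n-1}$ and $a=x_n$ the same weight $\eta^{n-1}$, and stop after move $n-2$. Then $h_b\to c^{n(n-1)/2-1}$.

Let $e\in\{1,n\}$ be the end of the path that lies on the same side of the edge $\{a,b\}$ as $a$. We have $e\ne a$, the weight of $e$ dominates on that side, and $h_e$ tends to $1$ or $c^{n-1}$. Apply $M_{1/c}$ along the path from $e$ to $a$. In the limit $h_a\le c^{n-2}$, and so $h_b/h_a\ge c^{(n-1)(n-2)/2}$. Lemmas 3, 4 and 2(d) complete the proof. ∎

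*Proof of Proposition 3.* Put $\theta=1/(2+2c)$. Let $\hat P_1$ step right with probability $c\theta$ and left with probability $\theta$, holding otherwise. Let $\hat P_0$ have the two directions exchanged, with both probabilities across $\{a,a+1\}$ multiplied by $\zeta^3$. Both matrices are admissible.

The environment leaves state 1 with probability $\zeta$ and state 0 with probability $\zeta^2$. The conditional distributions of $\hat S_t$ given $Z_t$ satisfy
$$\pi_1=(1-\zeta)\pi_1\hat P_1+\zeta\pi_0\hat P_0,\qquad\pi_0=(1-\zeta^2)\pi_0\hat P_0+\zeta^2\pi_1\hat P_1,$$
and $\hat q=(\pi_0+\zeta\pi_1)/(1+\zeta)$.

Let $\zeta\to0$. By the first equation $\pi_1\to\nu$, where $\nu_i\propto c^i$. By the second, every limit point of $\pi_0$ is proportional to $c^{-i}$ on each of the intervals $U=\{1,\dots,a\}$ and $U^c$. Summing the second equation over $U$ and dividing by $\zeta^2$ gives
$$\pi_0(U)=(\pi_1\hat P_1)(U)+O(\zeta)\longrightarrow\nu(U).$$
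So $\hat q$ converges to the distribution obtained by reflecting $\nu$ within each of the two intervals. In particular,
$$\frac{\hat q_{a+1}}{\hat q_a}\longrightarrow\frac{\nu_n}{\nu_1}=c^{n-1},$$
and Lemma 2(c) applies for small $\zeta$. ∎
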